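# Totally Asynchronous Solution of Networked Convex-Concave Games with Coupling Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper considers two-team zero-sum games on a fixed connected network with two-way links. Each node holds a closed proper convex-concave payoff, possibly nonsmooth, and a private share of affine global constraints. Hu, Xiao, and Hou solve such games without a coordinator by a synchronous algorithm, with no convergence rate. Assuming that a KKT point exists, we give a coordinator-free algorithm that uses the same local resolvents and constant step sizes. It converges whenever every node wakes up, and every link delivers new messages, infinitely often. Delays may be unbounded, and messages may be lost or reordered. If the nodes share a clock and the delays are bounded, no node needs to wait or to know the bounds. The last-iterate residual and payoff gap are then $O(1/t)$, with each link weighted by its own delay instead of the worst delay in the network. Finally, for prescribed link weights and accuracy, a clock-free version is near-optimal on every individual schedule: its weighted residual bound is within a factor arbitrarily close to two of a lower bound for zero-respecting algorithms.**

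***Index Terms*—Convex-concave games, asynchronous algorithms, operator splitting, Halpern iteration, communication delays.**

## I. Introduction

Saddle point problems on networks arise when two teams compete at many sites, and when constrained optimization is put in primal-dual form. Hu, Xiao, and Hou [1] formulate a general class of such games, with constraints that couple both neighboring and distant nodes. Their main result [1, Theorem 3] is the convergence of a coordinator-free Douglas-Rachford algorithm, with no smoothness or strong convexity. That algorithm runs in synchronous rounds, and their randomized algorithm covers local constraints only. Convergence rates are left open.

This paper studies the same games when nodes wake up at arbitrary times and messages suffer arbitrary delays. The classical theory of totally asynchronous iterations [2] relies on contraction in a maximum norm, which splitting operators generally lack. Existing asynchronous splitting methods therefore restrict the schedule or adapt their steps to it. Random activations and delay-dependent steps are used in [3], [4], and random activations and losses in [5]. The method in [6] needs bounded delays and a network-wide projection. The game algorithms in [7], [8] assume strong monotonicity.

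For synchronous methods, the Halpern iteration [9] reduces the residual at the rate $O(1/k)$ [10], [11], which is optimal for nonexpansive maps [12]. Accelerated methods for monotone inclusions on networks are developed in [13], and an accelerated method whose complexity is governed by the maximum delay in [14]. Any synchronous method can also be made to tolerate finite delays by a synchronizer [15]. Convergence under asynchrony can thus be obtained cheaply, but the whole network then runs at the pace of its slowest link. Rates governed by local delays are known for smooth strongly convex minimization with random activations [16]. We know of no such result for nonsmooth, merely convex-concave games.

The contributions of the paper, under the existence of a KKT point, are the following.

1. One algorithm converges on every fair schedule, with both local and global constraints (Theorem 1).
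2. The sharp synchronous Halpern bound of [10] extends, with the same constant, to irregular and unequal delays. Each link is charged only its own delay (Theorem 2). With a shared clock, the delays need not be known (Corollary 1).
3. For given link weights, a shortest-path quantity of the schedule determines the best residual guarantee of zero-respecting algorithms, up to a factor arbitrarily close to two (Theorem 3).

Several ingredients are borrowed. The node maps combine edge-based Peaceman-Rachford splitting [17] with the preconditioner of [18]. Energy arguments for constant delays come from the wave-variable literature [19], [20]. Running sums were used against message loss in [21], and our capped time stamps resemble the lookahead of [22]. The lower bound adapts the chain constructions of [23], [24]. The new step is that a nonexpansive map applied to running averages creates no energy, however irregularly it is sampled (Lemma 3).

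Section II formulates the games, and Section III splits them among the nodes. Section IV presents the algorithm and its convergence. Section V proves the lower bound, Section VI gives an example, and Section VII concludes.

## II. Convex-Concave Games on Networks

### A. Saddle Functions

We follow [1]. A saddle function $K(x,y)$ is convex in $x$ and concave in $y$. Its domain consists of the points $(x,y)$ with $K(x,\cdot)<+\infty$ and $K(\cdot,y)>-\infty$. It is *proper* if this product set is nonempty, and *closed* if it is lower semicontinuous in $x$ and upper semicontinuous in $y$.

For closed proper $K$, the operator $T_K=\partial_xK\times\partial_y(-K)$ is maximally monotone, and $\operatorname{dom}T_K\subset\operatorname{dom}K$ [25]. Hence $J_{\rho K}=(I+\rho T_K)^{-1}$ is nonexpansive and defined everywhere for each $\rho>0$ [26].

### B. Game Formulation

There are $m\ge2$ nodes. Node $i$ owns a variable $x_i$ of the minimizing team and a variable $y_i$ of the maximizing team. Its payoff $K_i$ depends on $w_i=(\mathbf x_i,\mathbf y_i)$, which lists $x_i$, $y_i$, and copies of those entries of its neighbors' variables that enter $K_i$. Local coupling constraints are included in $\operatorname{dom}K_i$. The global payoff is $K=\sum_iK_i$, and the global constraints are

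$$\sum_i(B_iw_i-b_i)=0,\qquad B_iw_i=(F_ix_i,\,G_iy_i).\tag{1}$$

Only node $i$ knows $(K_i,B_i,b_i)$. The collection $w=(w_i)$ is *feasible* if all copies are faithful, $w_i\in\operatorname{dom}K_i$ for all $i$, and (1) holds. Define

$$\Phi(w,w')=\sum_i\big[K_i(\mathbf x_i,\mathbf y_i')-K_i(\mathbf x_i',\mathbf y_i)\big].$$

A feasible $w$ is a saddle point of the constrained game exactly when $\Phi(w,w')\le0$ for all feasible $w'$.

**Assumption 1.** *Each $K_i$ is closed and proper. The nodes form a fixed connected undirected graph in which every copy is held by a neighbor of its owner.*

### C. Problem Reformulation

Give node $i$ a copy $\lambda_i$ of the multiplier of (1). Put $q_i=(w_i,\lambda_i)$ and define the monotone operator

$$A_iq_i=\big(T_{K_i}w_i+B_i^T\lambda_i,\ \ b_i-B_iw_i\big).$$

Let $\mathcal N_i$ be the set of neighbors of $i$. A *port* is a pair $(i,j)$ with $j\in\mathcal N_i\cup\{i\}$, and $(i,i)$ is called a *loop*. For $j\in\mathcal N_i$, the matrix $E_{ij}$ selects the entries of $q_i$ shared with $j$. These are the multiplier and the entries owned by one of the two nodes and copied by the other. Set $E_{ii}=I$.

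Attach a vector $g_{ij}$ to each port, and consider the conditions

$$0\in A_iq_i+\sum_jE_{ij}^Tg_{ij}\quad\text{for all nodes }i,\tag{2}$$

$$E_{ij}q_i=E_{ji}q_j,\qquad g_{ij}=-g_{ji}\quad\text{for all ports }(i,j).\tag{3}$$

A pair $(q,g)$ satisfying both is a *KKT point*.

**Assumption 2.** *A KKT point exists.*

**Remark 1.** Assumption 2 says that the Lagrangian $K_e$ of [1] has a saddle point. It is therefore also needed in [1, Theorem 3], which asserts convergence to such a point. It does not follow from the existence of a constrained saddle point alone. For example, minimizing $x_1$ subject to $x_1^2+(x_2-1)^2\le1$ and $x_2=0$ has a solution but no multiplier.

For feasible $w'$, put $q_i'=(w_i',0)$. Since the graph is connected and (1) holds, we can choose $g'$ with $g'_{ij}=-g'_{ji}$ and $\sum_jE_{ij}^Tg'_{ij}=(0,B_iw_i'-b_i)$. We call $(q',g')$ a *lift* of $w'$. It satisfies (3).

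**Lemma 1.** *If $(q,g)$ satisfies (2) and $(q',g')$ is a lift of a feasible $w'$, then*

$$\Phi(w,w')\le-\sum_{(i,j)}(g_{ij}-g'_{ij})^TE_{ij}(q_i-q_i').\tag{4}$$

*In particular, the $w$-part of a KKT point is a saddle point of the constrained game.*

*Proof.* By (2), there is $f_i\in T_{K_i}w_i$ with

$$-\sum_jE_{ij}^T(g_{ij}-g'_{ij})=\big(f_i+B_i^T\lambda_i,\,-B_i(w_i-w_i')\big).$$

Its inner product with $q_i-q_i'$ is $f_i^T(w_i-w_i')$. The two subgradient inequalities now give (4). At a KKT point, (3) makes the right side of (4) vanish, and summing the multiplier rows of (2) gives (1). □

## III. Operator Splitting at the Nodes

Node $i$ chooses $\rho_i>0$ such that

$$Q_{ii}:=P_i-\sum_{j\in\mathcal N_i}E_{ij}^TE_{ij}\succ0,\qquad P_i:=\begin{bmatrix}\rho_i^{-1}I&-B_i^T\\-B_i&\rho_i^{-1}I\end{bmatrix}.\tag{5}$$

The local condition $\rho_i^{-1}>\|B_i\|+|\mathcal N_i|$ suffices. We assume (5) throughout.

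Put $Q_{ij}=I$ for $j\ne i$. Norms and inner products of vectors at port $(i,j)$ are those induced by $Q_{ij}$. For positive weights $\ell=(\ell_{ij})$, write $\|z\|_\ell^2=\sum_{(i,j)}\ell_{ij}\|z_{ij}\|^2$.

Given an *input* $z_i=(z_{ij})_j$, node $i$ forms $(p_w,p_\lambda)=\sum_jE_{ij}^TQ_{ij}z_{ij}$ and computes

$$w_i=J_{\rho_iK_i}(\rho_ip_w),\qquad\lambda_i=\rho_i(p_\lambda-b_i+2B_iw_i),\qquad\hat z_{ij}=2E_{ij}q_i-z_{ij}.\tag{6}$$

We call $\hat z_i=(\hat z_{ij})_j$ its *output*. The first two formulas say that $(p_w,p_\lambda)\in(P_i+A_i)q_i$. Thus (2) holds with $g_{ij}=Q_{ij}(E_{ij}q_i-z_{ij})$, and

$$z_{ij}=E_{ij}q_i-Q_{ij}^{-1}g_{ij},\qquad\hat z_{ij}=E_{ij}q_i+Q_{ij}^{-1}g_{ij}.\tag{7}$$

Conversely, any pair satisfying (2) is recovered by (6) from the input (7). Define the *residual* by $r_{ij}=\hat z_{ji}-z_{ij}$. Then $r_{ii}=2Q_{ii}^{-1}g_{ii}$ and, for $j\ne i$,

$$\|r_{ij}\|^2+\|r_{ji}\|^2=2\|E_{ij}q_i-E_{ji}q_j\|^2+2\|g_{ij}+g_{ji}\|^2.\tag{8}$$

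So $r$ measures the violation of (3). Summing the multiplier rows of (2) shows that it also bounds the violation of (1), up to a constant.

**Lemma 2.** *Each map $z_i\mapsto\hat z_i$ is nonexpansive. The set $\mathcal Z=\{z\mid r=0\}$ is closed and convex, and (7) identifies it with the set of KKT points.*

*Proof.* For any two pairs $(q,g)$ and $(q',g')$, (7) gives

$$\|z_i-z_i'\|^2-\|\hat z_i-\hat z_i'\|^2=-4\sum_j(g_{ij}-g'_{ij})^TE_{ij}(q_i-q_i').\tag{9}$$

If both pairs satisfy (2), this is nonnegative by monotonicity of $A_i$. Hence $\mathcal Z$ is the fixed point set of the nonexpansive map $z\mapsto(\hat z_{ji})_{(i,j)}$, and is closed and convex [26]. Finally, $r=0$ is equivalent to (3). □

## IV. Asynchronous Solution Algorithm

### A. Schedules

Time is divided into ticks $t=1,2,\dots$. A *schedule* specifies when each node wakes up and when, if ever, each message arrives. Nodes compute and send only when awake. A message sent at tick $t$ is available at tick $t+1$ at the earliest. Computation time can be counted as part of the delay.

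A schedule is *fair* if every node wakes up infinitely often and each link delivers infinitely many distinct messages in each direction. No bounds or probability laws are imposed.

### B. The Algorithm

Node $i$ keeps an integer *stamp* $s_i$, initially $0$. At each port it keeps an arbitrary fixed anchor $z^0_{ij}$, an input $z_{ij}$, initially $z^0_{ij}$, and an integer *lag* $\ell_{ij}$, initially $1$.

The parameters are *caps* $L_{ij}$ for $j\in\mathcal N_i$ and a *deadline* $S$. Each is a positive integer or $\infty$. In the *clock-free* version, the caps are finite and $t$ is omitted from step 2, so the nodes need no clock.

**Algorithm 1** (node $i$, upon waking at tick $t$)

1. For $j\in\mathcal N_i$, let $(\sigma_{ij},v_{ij})$ be the message with the largest stamp received from $j$, or $(0,0)$ if there is none. Let $(\sigma_{ii},v_{ii})$ be $(s_i,\hat z_{ii})$, or $(0,0)$ if $s_i=0$.
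2. Set $s\leftarrow\min\{t,\ S,\ \min_{j\in\mathcal N_i}(\sigma_{ij}+L_{ij})\}$.
3. If $s>s_i$, make an *update*. For each port $(i,j)$, set
$$\ell_{ij}\leftarrow\max\{\ell_{ij},\,s-\sigma_{ij}\},\qquad u_{ij}\leftarrow\frac{\sigma_{ij}v_{ij}+\ell_{ij}z^0_{ij}-s_iz_{ij}}{\sigma_{ij}+\ell_{ij}-s_i},$$
$$z_{ij}\leftarrow\frac{s_iz_{ij}+(s-s_i)u_{ij}}{s}.$$
Then compute $q_i$ and $\hat z_i$ by (6), and set $s_i\leftarrow s$.
4. Send $(s_i,\hat z_{ij})$ to each neighbor $j$.

An update takes one resolvent evaluation, and each port stores a fixed number of vectors. On the synchronous schedule with $s=t$, step 3 becomes

$$z_{ij}\leftarrow\frac{(t-1)\hat z_{ji}+z^0_{ij}}{t},$$

which is the Halpern iteration.

### C. An Energy Inequality

Updates at the same tick do not read one another, so we may list all updates in a sequence. Let $0=s^0<s^1<\cdots$ be the successive stamps of node $i$, and let $z_i^k,\hat z_i^k$ be its input and output at update $k$.

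Define paths $U_i=(U_{ij})_j$ and $V_i=(V_{ij})_j$ that start at $0$, are linear between stamps, and satisfy

$$U_i(s^k)=s^kz_i^k,\qquad V_i(s^k)=s^k\hat z_i^k.$$

For a path $X$ and a vector $c$, write $\mathcal I_c(X;s)=\int_0^s\|\dot X-c\|^2$.

**Lemma 3 (Nodes).** *For all vectors $c,\hat c$ and all $k\ge1$,*

$$\mathcal I_{\hat c}(V_i;s^k)-s^k\|\hat z_i^k-\hat c\|^2\le\mathcal I_c(U_i;s^k)-s^k\|z_i^k-c\|^2.$$

*Proof.* For numbers $\beta>\alpha\ge0$ and vectors $a,a'$, expansion gives

$$\frac{\|\beta a-\alpha a'\|^2}{\beta-\alpha}=\beta\|a\|^2-\alpha\|a'\|^2+\frac{\alpha\beta}{\beta-\alpha}\|a-a'\|^2.$$

Apply this on each interval $[s^{n-1},s^n]$ and sum. The right side of the lemma then equals

$$\sum_{n=2}^k\frac{s^{n-1}s^n}{s^n-s^{n-1}}\,\|z_i^n-z_i^{n-1}\|^2.$$

The left side is the same sum with outputs in place of inputs. Lemma 2 compares the sums term by term. □

Next fix a port $(i,j)$, and abbreviate $U=U_{ij}$, $V=V_{ji}$, and $z^0=z^0_{ij}$. Let $\sigma_k,\ell_k,u_k$ be the values used in update $k$ of node $i$, with $\sigma_0=0$, $\ell_0=1$, and $u_0=z^0$. The sequences $\sigma_k$ and $\ell_k$ are nondecreasing, and $h_k:=\sigma_k+\ell_k\ge s^k$.

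Step 3 says that $U$ has slope $u_k$ on $[s^{k-1},s^k]$ and that

$$V(\sigma_k)+\ell_kz^0=U(s^k)+(h_k-s^k)u_k.\tag{10}$$

This identity also holds for $k=0$. Subtracting consecutive instances gives

$$(h_k-s^{k-1})u_k=(h_{k-1}-s^{k-1})u_{k-1}+\int_{\sigma_{k-1}}^{\sigma_k}\dot V+(\ell_k-\ell_{k-1})z^0.\tag{11}$$

The weights on the right are nonnegative and add up to $h_k-s^{k-1}$. Thus $u_k$ is a weighted mean. Its weighted sum of squared deviations is

$$d_k=(h_{k-1}-s^{k-1})\|u_{k-1}-u_k\|^2+\int_{\sigma_{k-1}}^{\sigma_k}\|\dot V-u_k\|^2+(\ell_k-\ell_{k-1})\|z^0-u_k\|^2.\tag{12}$$

At a moment when node $i$ has made $k$ updates and node $j$ has stamp $s_j$, define

$$e_{ij}(c)=(h_k-s^k)\|u_k-c\|^2+\int_{\sigma_k}^{s_j}\|\dot V-c\|^2,\qquad D_{ij}=\sum_{n\le k}d_n.$$

We view $e_{ij}$ as the energy stored in the link and $D_{ij}$ as the energy dissipated there.

**Lemma 4 (Links).** *At every moment and for every $c$,*

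$$\mathcal I_c(U_{ij};s_i)+e_{ij}(c)+D_{ij}=\mathcal I_c(V_{ji};s_j)+\ell_{ij}\|z^0_{ij}-c\|^2.$$

*Proof.* The variance decomposition of the mean (11) reads

$$(h_n-s^{n-1})\|u_n-c\|^2+d_n=(h_{n-1}-s^{n-1})\|u_{n-1}-c\|^2+\int_{\sigma_{n-1}}^{\sigma_n}\|\dot V-c\|^2+(\ell_n-\ell_{n-1})\|z^0-c\|^2.$$

Split $h_n-s^{n-1}=(s^n-s^{n-1})+(h_n-s^n)$ and sum over $n=1,\dots,k$. Then add $\int_{\sigma_k}^{s_j}\|\dot V-c\|^2$ to both sides. □

**Proposition 1.** *On any schedule, after any number of updates, and for every $z'$,*

$$\sum_{(i,j)}\big(e_{ij}(z'_{ij})+D_{ij}\big)+\sum_is_i\sum_j\big(\|z_{ij}-z'_{ij}\|^2-\|\hat z_{ij}-z'_{ji}\|^2\big)\le\|z^0-z'\|_\ell^2.\tag{13}$$

*Nodes with $s_i=0$ are omitted from the second sum. If $z'\in\mathcal Z$, that sum is nonnegative.*

*Proof.* Sum Lemma 4 over all ports with $c=z'_{ij}$. Group the paths $U_i,V_i$ by node, and apply Lemma 3 with $c=(z'_{ij})_j$ and $\hat c=(z'_{ji})_j$. If $z'\in\mathcal Z$, then $\hat c$ is the output for the input $c$, so Lemma 2 gives the last claim. □

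### D. Convergence

The next result is proved in the Appendix.

**Proposition 2.** *Suppose Assumptions 1 and 2 hold, all lags stay below a constant $\bar L$, and all stamps tend to infinity. Then $z$ converges to the projection of $z^0$ onto $\mathcal Z$ in the norm $\|\cdot\|_\ell$ of the final lags. Once every node has updated, $\|r\|\le C/\min_is_i$, where $C$ depends on the schedule only through $\bar L$.*

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Run Algorithm 1, with or without the clock, with finite caps and $S=\infty$. On every fair schedule and from every $z^0$, the iterates $(q,g)$ converge to a KKT point. Hence $w$ converges to a saddle point of the constrained game. Moreover, $\|r\|=O(1/\min_is_i)$, with a constant independent of the schedule.*

*Proof.* Step 2 gives $\ell_{ij}\le L_{ij}$ for $j\ne i$. It also gives $s_j\le s_i+L_{ji}$ at all times. An update therefore raises $s_i$ by at most $L_{ij}+L_{ji}$, for any $j\in\mathcal N_i$. This bounds $\ell_{ii}$.

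Suppose some stamp stays bounded, and let node $i$ have the smallest final stamp $s^*$. By fairness, $i$ eventually holds a message with stamp at least $s^*$ from every neighbor. At a later wake-up, step 2 then returns $s>s^*$, a contradiction.

So Proposition 2 applies. The continuity of (6) and Lemmas 1 and 2 complete the proof. □

When the stamps agree, the bounds are explicit.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. On any schedule, at any moment when all stamps equal some $s\ge1$,*

$$\|r\|_{1/\ell}\le\frac{2\,\|z^0-z^*\|_\ell}{s}\qquad\text{for every }z^*\in\mathcal Z,\tag{14}$$

$$\Phi(w,w')\le\frac{\|z^0-z'\|_\ell^2}{4s}\qquad\text{for every feasible }w'.\tag{15}$$

*Here $z'$ is obtained by (7) from any lift of $w'$. Both bounds remain valid if $\ell$ is replaced by larger weights.*

*Proof.* Since $s_i=s_j$, the weights in $e_{ij}(c)$ add up to $(h_k-s^k)+(s_j-\sigma_k)=\ell_{ij}$. By (10),

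$$(h_k-s^k)u_k+\int_{\sigma_k}^{s_j}\dot V=s\,r_{ij}+\ell_{ij}z^0_{ij}.$$

The Cauchy-Schwarz inequality gives

$$e_{ij}(c)\ge\frac{\|s\,r_{ij}+\ell_{ij}(z^0_{ij}-c)\|^2}{\ell_{ij}}.$$

Insert this in (13) with $z'=z^*$. The triangle inequality in the norm $\|\cdot\|_{1/\ell}$ then yields (14).

For a lift, (3) gives $\hat z'_{ij}=z'_{ji}$. By (9) and (4), the second sum in (13) is at least $4s\,\Phi(w,w')$. This proves (15). Enlarging the weights weakens both bounds. □

Now take infinite caps and $S=\infty$. Every wake-up is then an update with stamp $t$, so no node ever waits. Let $\tau_{ij}(t)$ be the largest age $t'-\sigma_{ij}$ of the information available at port $(i,j)$ over the ticks $t'\le t$. For a loop, this is the longest time that node $i$ has gone between wake-ups.

The run can be *read out* at any tick $t$. Each node not awake at $t$ makes one closing update with stamp $t$, from the messages available at that tick.

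**Corollary 1.** *Suppose Assumptions 1 and 2 hold, and run Algorithm 1 with the clock, infinite caps, and $S=\infty$. On every schedule, the readout at tick $t$ satisfies (14) and (15) with $s=t$ and $\ell=\tau(t)$. In particular, its residual tends to zero if every $\tau_{ij}(t)$ is $o(t)$. If the ages are bounded, the iterates converge to a KKT point.*

*Proof.* The readout is a run on a schedule in which all nodes wake at $t$, and its lags satisfy $\ell\le\tau(t)$. Apply Theorem 2, which also gives

$$\|r\|\le\frac{2\max_{(i,j)}\tau_{ij}(t)\,\|z^0-z^*\|}{t}.$$

Bounded ages give bounded lags and unbounded stamps, so Proposition 2 proves the last claim. □

**Remark 2.** Finite caps do not change this run as long as $\tau_{ij}(t)\le L_{ij}$. A single run with very large caps thus enjoys both results. It converges on every fair schedule, and it satisfies the bounds of Corollary 1 while the ages stay below the caps. Those bounds do not involve the caps.

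## V. Optimality on Every Schedule

Fix finite symmetric caps $L_{ij}=L_{ji}$, and put $L_{ii}=2\min_{j\in\mathcal N_i}L_{ij}$. These numbers also serve as the weights in which accuracy is measured.

Let $S_L(t)$ be the smallest stamp after tick $t$ in the clock-free version with no deadline. It depends only on $L$ and the schedule. By step 2, it is the length of a shortest chain of most recently received messages, where a message on link $\{i,j\}$ has length $L_{ij}$.

We compare with the following class on games without global constraints. It is a version of the models in [23], [24].

**Definition 1.** *An algorithm is* zero-respecting *if it obeys these rules.*

- *An entry of $w_i$ is zero in every vector formed by node $i$ until that entry has been nonzero in a resolvent value at $i$ or in a message received by $i$.*
- *Messages on link $\{i,j\}$ carry only entries shared by $i$ and $j$.*
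- *The point reported by node $i$ lies in $\operatorname{dom}K_i$.*

Such an algorithm may know the schedule in advance. It may evaluate resolvents any number of times per wake-up, with any step sizes. Algorithm 1 with $z^0=0$ belongs to this class.

**Theorem 3.** *Fix a connected graph, caps $L$ as above, a schedule, and a tick $t$ with $S_L(t)\ge1$.*

*(i) Let $1\le S\le S_L(t)$. For every game satisfying Assumptions 1 and 2, the clock-free Algorithm 1 with $z^0=0$ and deadline $S$ has made its last update by tick $t$, and*

$$\|r\|_{1/L}\le\frac{2\|z^*\|_L}{S}\qquad\text{for every }z^*\in\mathcal Z.$$

*(ii) There is a game satisfying Assumptions 1 and 2, without global constraints, with the following properties. Every common step size $\rho\in(0,1)$ satisfies (5). For each such $\rho$, there is $z^*\in\mathcal Z$, $z^*\ne0$, such that the report of every zero-respecting algorithm at tick $t$ satisfies*

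$$\Big(\sum_{\{i,j\}}\frac{2\|E_{ij}q_i-E_{ji}q_j\|^2}{L_{ij}}\Big)^{1/2}\ge\frac{\|z^*\|_L}{\sqrt{2/\rho-1}\;S_L(t)}.\tag{16}$$

The sum in (16) is over links, and by (8) its left side is at most $\|r\|_{1/L}$. The two bounds therefore differ by a factor that tends to $2$ as $\rho\to1$. The deadline $S$ is set by the desired accuracy alone. Thus, without knowing the schedule, Algorithm 1 finishes no later than any zero-respecting algorithm can guarantee a little more than twice its accuracy.

*Proof.* (i) By induction on the ticks, each stamp with deadline $S$ is the minimum of $S$ and the corresponding stamp without a deadline. So all stamps equal $S$ at tick $t$. The proof of Theorem 1 gives $\ell\le L$, and Theorem 2 applies.

(ii) Take a node with stamp $S_L(t)$, and consider its last wake-up up to tick $t$. Its stamp equals $\sigma_{ij}+L_{ij}$ for some neighbor $j$. Either no message from $j$ had arrived, or $\sigma_{ij}$ is the stamp of $j$ at the wake-up when it sent the freshest message received.

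Tracing backwards gives a walk $i_0,\dots,i_n$ and ticks $0=t_0<t_1<\dots<t_n\le t$ with these properties:

- By tick $t_k$, node $i_k$ has received nothing that $i_{k-1}$ sent after tick $t_{k-1}$.
- Node $i_n$ does not wake in $(t_n,t]$.
- With $L_k:=L_{i_ki_{k-1}}$, we have $\sum_{k=1}^nL_k=S_L(t)$.

Introduce scalar variables $\xi_1,\dots,\xi_n$ of the minimizing team, with $\xi_k$ owned by $i_{k-1}$ and copied by $i_k$. Node $i_0$ imposes $\xi_1=1$. For $1\le k<n$, node $i_k$ imposes $\xi_k=\xi_{k+1}$. Each payoff is the indicator function of the constraints imposed by its node. The walk may repeat nodes and links, but the variables are distinct.

Group the local entries into blocks. Block $0$ is $\xi_1$ at $i_0$. For $1\le k<n$, block $k$ is $(\xi_k,\xi_{k+1})$ at $i_k$. Block $n$ is $\xi_n$ at $i_n$.

Resolvents are projections that act blockwise, and they map zero to zero in every block except block $0$. Messages connect only consecutive blocks. Hence the blocks become nonzero in order, and block $k\ge1$ first does so through a message from block $k-1$.

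Block $0$ becomes nonzero only after $t_0$. By induction and the first property above, block $k$ becomes nonzero only after $t_k$. So node $i_n$ reports $\xi_n=0$ at tick $t$.

Let $\delta_k$ be the value of $\xi_k$ reported by $i_{k-1}$ minus the value reported by $i_k$. Each report obeys its local constraints, so $\sum_k\delta_k=1$. By the Cauchy-Schwarz inequality,

$$\sum_k\frac{2\delta_k^2}{L_k}\ge\frac{2}{S_L(t)}.\tag{17}$$

Setting all variables to $1$ and $g=0$ gives a KKT point. Each entry is shared on exactly one link, so $Q_{ii}=(\rho^{-1}-1)I\succ0$. The ports with $j\ne i$ contribute $2S_L(t)$ to $\|z^*\|_L^2$. Since $L_{ii}\le2L_{ij}$, the loops contribute at most $4(\rho^{-1}-1)S_L(t)$. Therefore

$$\|z^*\|_L^2\le2(2/\rho-1)S_L(t).$$

Together with (17), this proves (16). □

## VI. Example: One Slow Link

Consider a network with $M\ge2$ links, and hence at most $3M+1$ ports. Every node wakes at every tick. All links deliver in one tick, except one link that takes $\tau$ ticks. Suppose $\|z^0_{ij}-z^*_{ij}\|\le1$ at each port. Corollary 1 gives

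$$\sum_{\text{fast ports}}\|r_{ij}\|^2\le\frac{4(3M+2\tau)}{t^2}.$$

A method that runs in lock-step with the slow link completes one exchange every $\tau$ ticks. Put $n=\lceil t/\tau\rceil$. On each link, place an independent copy of the chain from the proof of Theorem 3, for the walk that crosses that link $n$ times. Scale each chain so that its solution has norm one. For $\rho$ close to $1$, this game satisfies the preceding hypothesis with $z^0=0$.

The same argument shows that every zero-respecting lock-step method has disagreement at least $1/n$ on every link. Its squared residual on the fast ports is thus at least $2(M-1)/n^2$.

For $\tau=M$ and $t\ge\tau$, the two quantities are of order $M/t^2$ and $M^3/t^2$. On this game, Algorithm 1 reaches a given small residual on the fast links sooner by a factor of order $M$ or more. The comparison covers the algorithms of [1] run in synchronous rounds, as well as the synchronous Halpern iteration.

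## VII. Conclusions and Future Work

Networked convex-concave games with a KKT point can be solved without a coordinator on every fair schedule. The last-iterate bounds charge each link for its own delay. For prescribed weights and accuracy, the residual bound is optimal among zero-respecting algorithms on each schedule, up to a factor arbitrarily close to two. It remains open to close this factor, and to decide whether the iterates converge without caps when the delays are sublinear but unbounded.

## Appendix: Proof of Proposition 2

We use the port notation of Section IV-C. Step 3 implies $|s_i-s_j|\le\bar L$ for neighbors at all times. The loop lag gives $s^k-s^{k-1}\le\bar L$. Since $\sigma_k\le s^{k-1}+\bar L$, we also have $h_k-s^{k-1}\le2\bar L$.

*Step 1: Boundedness and rate.* Apply (13) with any fixed point of $\mathcal Z$ as $z'$. All $e_{ij}$ and $D_{ij}$ are then bounded, uniformly in time and in the schedule.

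Just after an update of node $j$, the newest segment of $V_{ji}$ lies within the integral defining $e_{ij}$. That segment has length at least one, so its slope is bounded. By (11), the slopes $u_k$ are bounded as well. All paths are therefore Lipschitz, and all inputs and outputs are bounded.

By (10), $V_{ji}(s_j)-U_{ij}(s_i)$ is bounded. Since

$$s_ir_{ij}=V_{ji}(s_j)-U_{ij}(s_i)+(s_i-s_j)\hat z_{ji},$$

the rate follows.

*Step 2: Each link becomes a pure delay.* The lags are bounded nondecreasing integers, so they are eventually constant. Write $\ell$ for the final lag of a port. We claim that

$$U(s)-V(s-\ell)-\ell z^0\to0\qquad\text{as }s\to\infty.\tag{18}$$

Let $\Gamma_k(s)=U(s^k)+(s-s^k)u_k$. For large $s$, choose $k$ with $s\in[s^{k-1},s^k]$, so that $U(s)=\Gamma_k(s)$. Let $p\le k$ be the first index with $h_p\ge s$. Then $s^{k-1}\le h_p\le s^{p-1}+2\bar L$, so $k-p\le2\bar L$.

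For large $s$ we have $s-\ell\in[\sigma_{p-1},\sigma_p]$. Hence (10) and (12) give

$$\|V(s-\ell)+\ell z^0-\Gamma_p(s)\|\le\int_{\sigma_{p-1}}^{\sigma_p}\|\dot V-u_p\|\le\sqrt{2\bar L\,d_p}.$$

For $p<n\le k$, the lines $\Gamma_n$ and $\Gamma_{n-1}$ meet at $s^{n-1}$, and $s\in[s^{n-1},h_{n-1}]$. Therefore

$$\|\Gamma_n(s)-\Gamma_{n-1}(s)\|\le(h_{n-1}-s^{n-1})\|u_n-u_{n-1}\|\le\sqrt{2\bar L\,d_n}.$$

Since $D_{ij}$ is bounded, $d_n\to0$. Adding these at most $2\bar L+1$ estimates proves (18).

*Step 3: The limit.* We adapt the classical argument for the Halpern iteration [9], [27]. Let $z^*$ be the projection in the statement, and put

$$\tilde U_{ij}(s)=U_{ij}(s)-sz^*_{ij},\qquad\tilde V_{ji}(s)=V_{ji}(s)-sz^*_{ij}.$$

By Lemma 2, $\|\tilde V_i\|\le\|\tilde U_i\|$ at the stamps of node $i$. Between stamps both paths are linear with bounded increments, so their squared norms differ from the corresponding linear interpolants by $O(1)$. Hence, for all $s$,

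$$\sum_{(i,j)}\|\tilde V_{ji}(s)\|^2\le\sum_{(i,j)}\|\tilde U_{ij}(s)\|^2+O(1).\tag{19}$$

Let $\zeta(s)=U(s)/s$, now over all ports. This function is bounded. At each node, $U_i(s)/s$ and $V_i(s)/s$ are within $O(1/s)$ of an input and its output. Also, $U_{ij}(s)-V_{ji}(s)$ is bounded. Every cluster point of $\zeta(s)$ therefore lies in $\mathcal Z$. The projection inequality gives

$$\limsup_{s\to\infty}\gamma(s)\le0,\qquad\gamma(s):=\sum_{(i,j)}\ell_{ij}\langle\zeta_{ij}(s)-z^*_{ij},\,z^0_{ij}-z^*_{ij}\rangle.$$

By (18),

$$\tilde U_{ij}(s)=\tilde V_{ji}(s-\ell_{ij})+\ell_{ij}(z^0_{ij}-z^*_{ij})+o(1).$$

Moreover, $\tilde V_{ji}(s-\ell_{ij})=s(\zeta_{ij}(s)-z^*_{ij})+O(1)$, which is $O(s)$. Expanding the squares in (19) gives

$$\sum_{(i,j)}\big(\|\tilde V_{ji}(s)\|^2-\|\tilde V_{ji}(s-\ell_{ij})\|^2\big)\le2s\,\gamma(s)+o(s).$$

Integrating from a fixed point up to $s$ yields

$$\sum_{(i,j)}\int_{s-\ell_{ij}}^{s}\|\tilde V_{ji}\|^2=o(s^2).$$

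The paths are Lipschitz and $\ell_{ij}\ge1$, so $\tilde V_{ji}(s)=o(s)$. By (18), $\tilde U_{ij}(s)=o(s)$ as well. Evaluating at the stamps of node $i$ gives $z_{ij}\to z^*_{ij}$. □
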